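# A level-crossing proof of the Wasserstein distance bound for empirical autocovariances and cross-covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anastasiou and Kley (2023) state an explicit bound on the Wasserstein distance between an empirical cross-covariance and a normal distribution, for data that need not be stationary. Their proof relies on the regularity theory of the Stein equation. We give a short, self-contained proof in which that equation does not appear. Instead, we pair the upcrossings and downcrossings of a single real function, and the constant 2 in the bound is the number of points in a pair. The original statement contains an incorrect power of the variance, as we show by example. We prove the bound with the only possible power, under the original assumptions and with all other terms and constants unchanged.

**Keywords:** Autocovariance, level crossings, local dependence, Wasserstein distance.

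## 1 Introduction

A central limit theorem is of more use at a given sample size when it comes with a computable error bound. For empirical autocovariances and cross-covariances, such a bound is the main result of Anastasiou and Kley (2023). Our aim is to derive it from first principles, using only elementary calculus.

Let $\boldsymbol X(1),\dots,\boldsymbol X(n)$ be centered random vectors in $\mathbb R^d$, with components $X_a(t)$. The statistic under study is

$$
\hat\gamma_{ab}(k):=\frac1n\sum_{t=1}^{n-k}X_a(t+k)X_b(t),\qquad k=0,\dots,n-1. \tag{1.1}
$$

For integrable real random variables $U$ and $V$, the Wasserstein distance between their laws is

$$
d_{\mathrm W}(\mathcal L(U),\mathcal L(V)):=\sup_{\|h\|_{\mathrm{Lip}}\le1}|\mathbb E h(U)-\mathbb E h(V)|.
$$

We abbreviate it to $d_{\mathrm W}(U,V)$. If $U$ and $V$ are defined on the same space, the definition gives

$$
d_{\mathrm W}(U,V)\le\mathbb E|U-V|. \tag{1.2}
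$$

Anastasiou and Kley (2023) replace the data by an $m$-dependent sequence, which turns (1.1) into a locally dependent sum, and then apply the method of Stein (1972). Wasserstein bounds for such sums go back to Erickson (1974) and Barbour, Karoński and Ruciński (1989); the version they adapt is Theorem 4.13 of Chen, Goldstein and Shao (2011). Its analytic core is the estimate $\|f_h''\|_\infty\le2\|h'\|_\infty$ for the bounded solution of the Stein equation $f'(w)-wf(w)=h(w)-\mathbb Eh(G)$, where $G\sim\mathcal N(0,1)$. This estimate is Lemma II.3 of Stein (1986); see Gaunt (2024) for an account of results of this type. Its usual proof represents $f_h''$ by integrals of $h'$ against Gaussian tail functions, finds the signs of the kernels from an inequality for Mills' ratio, and computes their total mass. The recent short treatment of indicator test functions in Janisch (2026, Lemma 5) also uses the explicit solution and Mills' ratio.

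The earlier result closest to our key lemma is the inequality $d_{\mathrm W}(W,G)\le2d_{\mathrm W}(W,W^*)$, where $W$ is standardized and $W^*$ has the $W$-zero biased law. It is due to Goldstein (2004, Lemma 2.1); see also Goldstein (2007) and Tyurin (2009, Theorem 4). These authors obtain it from the above estimate for $f_h''$. Our Lemma 4.1 is a form of this inequality, and our contribution is its direct proof, which we have not seen elsewhere. Working with an equation for a transform of the law is in the spirit of Tikhomirov (1980), who used the characteristic function. We use the transform $x\mapsto\mathbb E(W-x)_+$, and we never solve the resulting equation: we only evaluate it at two points and subtract.

Section 2 states the bound and relates it to the original formulation. Section 3 gives two examples showing that this formulation has to be corrected. The complete proof is in Section 4, and Section 5 compares it with the earlier one. All references to Anastasiou and Kley (2023) are to the arXiv version.

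## 2 Main results

### 2.1 The bound without stationarity

We write $\|\cdot\|_q$ for the $L^q$-norm. A sequence $(\boldsymbol Y(t))$ is $m$-dependent if $(\boldsymbol Y(t))_{t\le i}$ and $(\boldsymbol Y(t))_{t>i+m}$ are independent for every $i$. The notation below follows Anastasiou and Kley (2023).

**Theorem 2.1.** *Let $\boldsymbol X(1),\dots,\boldsymbol X(n)$ be centered random vectors in $\mathbb R^d$, and let $1\le a,b\le d$, $0\le k<n$ and $m\ge0$ be integers. Let $\boldsymbol Y(1),\dots,\boldsymbol Y(n)$ be an $m$-dependent sequence in $\mathbb R^d$ with finite sixth moments. Suppose that $\tilde D_{j,t}:=\|X_j(t)-Y_j(t)\|_2<\infty$ for $j\in\{a,b\}$ and all $t$, and that*

$$
\tilde\Sigma_{ab}(k):=\operatorname{var}\Big(n^{-1/2}\sum_{t=1}^{n-k}Y_a(t+k)Y_b(t)\Big)>0.
$$

*For $t\in J:=\{1,\dots,n-k\}$ and $A\subset J$, put*

$$
\begin{aligned}
\tilde Z(t)&:=Y_a(t+k)Y_b(t)-\mathbb E[Y_a(t+k)Y_b(t)],\qquad \tilde Z(A):=\sum_{j\in A}\tilde Z(j),\\
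A_t&:=\{j\in J:|j-t|\le m+k\},\qquad B_t:=\{j\in J:|j-t|\le2(m+k)\},\\
\tilde Q_t&:=\mathbb E\Big|\big(\tilde Z(t)\tilde Z(A_t)-\mathbb E[\tilde Z(t)\tilde Z(A_t)]\big)\tilde Z(B_t)\Big|+\tfrac12\mathbb E\big|\tilde Z(t)\tilde Z(A_t)^2\big|,\\
\tilde K_t&:=\tilde D_{a,t+k}\|X_b(t)\|_2+\tilde D_{a,t+k}\tilde D_{b,t}+\|X_a(t+k)\|_2\tilde D_{b,t}.
\end{aligned}
$$

*Then every $\gamma\in\mathbb R$ and $\sigma>0$ satisfy*

$$
\begin{aligned}
&d_{\mathrm W}\Big(\mathcal L\big(\sqrt n(\hat\gamma_{ab}(k)-\gamma)\big),\mathcal N(0,\sigma^2)\Big)\\
&\quad\le\frac1{\sqrt n}\sum_{t=1}^{n-k}\tilde K_t+\frac1{\sqrt n}\sum_{t=1}^{n-k}\Big|\frac n{n-k}\gamma-\mathbb E[Y_a(t+k)Y_b(t)]\Big|\\
&\qquad+\sqrt{\frac2{\pi\sigma^2}}\,\big|\sigma^2-\tilde\Sigma_{ab}(k)\big|+\frac{2}{n^{3/2}\,\tilde\Sigma_{ab}(k)}\sum_{t=1}^{n-k}\tilde Q_t .
\end{aligned}\tag{2.1}
$$

**Remark 2.2.** Theorem 2.1 of Anastasiou and Kley (2023) differs from this statement in one place: its last denominator has $\tilde\Sigma_{ab}(k)^{3/2}$ instead of $\tilde\Sigma_{ab}(k)$.

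(i) If $\tilde\Sigma_{ab}(k)\le1$, then (2.1) implies the original inequality. Without a restriction on the variance, the original inequality is false; see Section 3.

(ii) Take the original inequality at unit variance, applied to $\boldsymbol X/\sqrt s$, $\boldsymbol Y/\sqrt s$, $\gamma/s$ and $\sigma/s$ with $s^2=\tilde\Sigma_{ab}(k)$. Multiplying it by $s$ gives exactly (2.1). The correction therefore concerns the scaling only.

(iii) The discrepancy arises in Section F.1 of their supplement. There, the solution of $\sigma^2f'(w)-wf(w)=h(w)-\mathbb Eh(\sigma G)$ is said to satisfy $\|f''\|_\infty\le2\sigma^{-3}\|h'\|_\infty$. The correct factor is $2\sigma^{-2}$, because $z\mapsto h(\sigma z)$ has Lipschitz constant $\sigma\|h'\|_\infty$.

### 2.2 The bound under stationarity

The corrected form of Theorem 2.3 of Anastasiou and Kley (2023) follows as it does in their paper.

**Corollary 2.3.** *In the setting of Theorem 2.1, let the data come from a weakly stationary process. Put $\gamma_{ab}(k):=\mathbb E[X_a(t+k)X_b(t)]$, and suppose that $\Sigma_{ab}(k):=\lim_{n\to\infty}n\operatorname{var}(\hat\gamma_{ab}(k))$ exists in $(0,\infty)$. Then, for any $\tilde K\ge\max_t\tilde K_t$,*

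$$
\begin{aligned}
&d_{\mathrm W}\Big(\mathcal L\big(\sqrt n(\hat\gamma_{ab}(k)-\gamma_{ab}(k))\big),\mathcal N(0,\Sigma_{ab}(k))\Big)\le\frac{k|\gamma_{ab}(k)|}{\sqrt n}+\frac{2(n-k)}{\sqrt n}\tilde K\\
&\qquad+\sqrt{\frac2{\pi\Sigma_{ab}(k)}}\,\big|\Sigma_{ab}(k)-\tilde\Sigma_{ab}(k)\big|+\frac2{n^{3/2}\,\tilde\Sigma_{ab}(k)}\sum_{t=1}^{n-k}\tilde Q_t .
\end{aligned}
$$

**Proof.** Use (2.1) with $\gamma=\gamma_{ab}(k)$ and $\sigma^2=\Sigma_{ab}(k)$. By (4.6) below, each summand of the second sum is at most $\frac k{n-k}|\gamma_{ab}(k)|+\tilde K$. ∎

## 3 Examples

In both examples $d=1$, $m=0$, $Y(t)=X(t)$ and $\sigma^2=\tilde\Sigma(k)$, and $\gamma$ is chosen so that the first three terms of (2.1) vanish. We omit the indices $a$ and $b$.

### 3.1 Two symmetric observations

Let $n=2$, $k=1$ and $\gamma=0$, and let $X(1),X(2)$ be independent and uniform on $\{-3,3\}$. Then $\tilde Z(1)=\pm9$, $\sigma^2=81/2$ and $\tilde Q_1=729/2$. With the exponent $3/2$, the bound equals $2\cdot81^{-3/2}\cdot729/2=1$. However, $\sqrt2\,\hat\gamma(1)=\pm\sigma$, so the test function $h(x)=|x|$ shows that the distance is at least

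$$
\frac9{\sqrt2}\Big(1-\sqrt{2/\pi}\Big)>1.28 .
$$

### 3.2 Gaussian white noise

Fix any $n$, let $k=0$, and let the $X(t)$ be independent $\mathcal N(0,\lambda)$ variables. Take $\gamma=\lambda$ and note that $\sigma^2=2\lambda^2$. The distance equals $\lambda\delta_n$, where $\delta_n$ is its value at $\lambda=1$. We have $\delta_n>0$, since the statistic is bounded below and hence is not normal.

Each $\tilde Q_t$ is a constant multiple of $\lambda^3$. With $\tilde\Sigma(0)^\theta$ in the last denominator, the bound would therefore be a constant multiple of $\lambda^{3-2\theta}$. It can hold for all $\lambda>0$ only if $\theta=1$, whatever absolute constant is used in place of 2. As the process is stationary, the correction is also needed in Corollary 2.3.

## 4 Proof of Theorem 2.1

Write $x_+:=\max\{x,0\}$. If $N\sim\mathcal N(0,s^2)$, one integration by parts gives

$$
\mathbb E[N(N-x)_+]=s^2\,\mathbb P(N>x),\qquad x\in\mathbb R. \tag{4.1}
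$$

The first lemma bounds the distance to $N$ by the error in this identity. The second estimates that error for a locally dependent sum.

**Lemma 4.1.** *Let $W$ be a centered random variable with finitely many values, let $N\sim\mathcal N(0,s^2)$ with $s>0$, and put*

$$
r(x):=\mathbb E[W(W-x)_+]-s^2\,\mathbb P(W>x).
$$

*Then $d_{\mathrm W}(W,N)\le2s^{-2}\int_{\mathbb R}|r(x)|\,dx$.*

**Proof.** Let $g(x):=\mathbb E(W-x)_+-\mathbb E(N-x)_+$. This function is continuous and tends to $0$ at $+\infty$. It also tends to $0$ at $-\infty$, because $\mathbb EW=\mathbb EN$. Away from the atoms of $W$,

$$
g'(x)=\mathbb P(N>x)-\mathbb P(W>x).
$$

For Lipschitz $h$, Fubini's theorem gives $\mathbb Eh(N)-\mathbb Eh(W)=\int h'g'$. Hence $d_{\mathrm W}(W,N)\le\int|g'|$.

The atoms cut the line into finitely many intervals, on each of which $g'$ is continuous and strictly decreasing. So the set $C$ consisting of the atoms and the zeros of $g'$ is finite, and $g$ is strictly monotone on each component of $\mathbb R\setminus C$. Substituting $y=g(x)$ on each component gives, for every Borel set $S$,

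$$
\int_S|g'(x)|\,dx=\int_{\mathbb R}\#\{x\in S:g(x)=y\}\,dy. \tag{4.2}
$$

Next, (4.1) and the identity $w(w-x)_+=x(w-x)_++2\int_x^\infty(w-z)_+\,dz$ show that

$$
r(x)=s^2g'(x)+xg(x)+2\int_x^\infty g(z)\,dz,\qquad x\notin C. \tag{4.3}
$$

Fix a level $y>0$ outside the finite set $g(C)$. The equation $g(x)=y$ has finitely many solutions, and $g'\ne0$ at each of them. Since $g$ vanishes at $\pm\infty$, the solutions split into disjoint pairs $u<v$, an upcrossing followed by a downcrossing, with $g'(u)>0>g'(v)$ and $g>y$ on $(u,v)$. For each pair, (4.3) yields

$$
r(u)-r(v)=s^2\big(g'(u)-g'(v)\big)+\int_u^v\big(2g(z)-y\big)\,dz\;\ge\;s^2|g'(u)|+s^2|g'(v)|. \tag{4.4}
$$

Consequently, at least one of $u$ and $v$ belongs to

$$
S:=\{x\notin C:|r(x)|\ge s^2|g'(x)|\}.
$$

Since (4.3) is linear, the same reasoning applies to $-g$ and $-r$, which covers the negative levels. Thus, for all but finitely many $y$, the set $S$ contains at least half of the solutions of $g(x)=y$. By (4.2),

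$$
\int_{\mathbb R}|g'|\le2\int_S|g'|\le\frac2{s^2}\int_{\mathbb R}|r|. \qquad∎
$$

Now let $(\xi_i)_{i\in J}$ be a finite family of real random variables. We use the standard local dependence condition:

**(LD)** Each $i\in J$ has sets $A_i,B_i$ with $i\in A_i\subset B_i\subset J$, such that $\xi_i$ is independent of $(\xi_j)_{j\notin A_i}$, and $(\xi_j)_{j\in A_i}$ is independent of $(\xi_j)_{j\notin B_i}$.

**Lemma 4.2.** *Let the $\xi_i$ be centered, belong to $L^3$ and satisfy (LD). Put $W:=\sum_{i\in J}\xi_i$, $\eta_i:=\sum_{j\in A_i}\xi_j$, $\tau_i:=\sum_{j\in B_i}\xi_j$ and $c_i:=\mathbb E[\xi_i\eta_i]$. If $s^2:=\operatorname{var}(W)>0$ and $N\sim\mathcal N(0,s^2)$, then*

$$
d_{\mathrm W}(W,N)\le\frac2{s^2}\sum_{i\in J}\Big(\mathbb E|(\xi_i\eta_i-c_i)\tau_i|+\tfrac12\mathbb E|\xi_i\eta_i^2|\Big).
$$

**Proof.** We may assume that each $\xi_i$ takes finitely many values. Indeed, choose Borel functions $\phi_\ell$ with finite range such that $|\phi_\ell(z)|\le|z|$ and $\phi_\ell(z)\to z$. The variables $\phi_\ell(\xi_i)-\mathbb E\phi_\ell(\xi_i)$ satisfy (LD) and converge to $\xi_i$ in $L^3$. Both sides of the inequality then converge, by (1.2) and Hölder's inequality.

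By (LD), the centered variable $\xi_i$ is independent of $W-\eta_i$, and the centered variable $\xi_i\eta_i-c_i$ is independent of $W-\tau_i$. In particular, $\sum_ic_i=\sum_i\mathbb E[\xi_iW]=s^2$. The function $r$ of Lemma 4.1 can therefore be written as

$$
\begin{aligned}
r(x)={}&\sum_{i\in J}\mathbb E\Big[(\xi_i\eta_i-c_i)\big\{\mathbf 1_{W>x}-\mathbf 1_{W-\tau_i>x}\big\}\Big]\\
&+\sum_{i\in J}\mathbb E\Big[\xi_i\big\{(W-x)_+-(W-\eta_i-x)_+-\eta_i\mathbf 1_{W>x}\big\}\Big].
\end{aligned}\tag{4.5}
$$

Here the terms containing $W-\tau_i$ or $W-\eta_i$ have mean zero, and the two terms $\xi_i\eta_i\mathbf 1_{W>x}$ cancel.

Regard the expressions in braces as functions of $x$. The first has modulus $1$ between $W-\tau_i$ and $W$ and vanishes elsewhere, so its modulus integrates to $|\tau_i|$. The second has modulus $|W-\eta_i-x|$ between $W-\eta_i$ and $W$ and vanishes elsewhere, so its modulus integrates to $\eta_i^2/2$. Hence $\int|r|$ is at most the sum in the statement, and Lemma 4.1 completes the proof. ∎

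**Proof of Theorem 2.1.** Put $\xi_t:=n^{-1/2}\tilde Z(t)$ for $t\in J$. These variables are centered, lie in $L^3$ and are $(m+k)$-dependent. Applying the definition of $(m+k)$-dependence twice shows that three successive blocks at distances greater than $m+k$ are mutually independent. So (LD) holds with the sets $A_t$ and $B_t$ of the theorem. The sum $W:=\sum_t\xi_t$ has variance $s^2=\tilde\Sigma_{ab}(k)$.

Let $T:=\sqrt n(\hat\gamma_{ab}(k)-\gamma)$ and $G\sim\mathcal N(0,1)$. By the triangle inequality and (1.2),

$$
d_{\mathrm W}(T,\sigma G)\le\mathbb E|T-W|+\mathbb E|sG-\sigma G|+d_{\mathrm W}(W,sG).
$$

We bound the three summands in turn. The identity $xx'-yy'=(x-y)x'-(x-y)(x'-y')+x(x'-y')$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\big|X_a(t+k)X_b(t)-Y_a(t+k)Y_b(t)\big|\le\tilde K_t. \tag{4.6}
$$

Since

$$
\sqrt n\,(T-W)=\sum_{t\in J}\big(X_a(t+k)X_b(t)-Y_a(t+k)Y_b(t)\big)+\sum_{t\in J}\Big(\mathbb E[Y_a(t+k)Y_b(t)]-\frac{n\gamma}{n-k}\Big),
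$$

the first two terms of (2.1) together bound $\mathbb E|T-W|$. The third term bounds

$$
\mathbb E|sG-\sigma G|=\sqrt{\frac2\pi}\,\frac{|s^2-\sigma^2|}{s+\sigma}.
$$

The fourth term bounds $d_{\mathrm W}(W,sG)$, by Lemma 4.2. ∎

## 5 Discussion

We have proved the bound of Anastasiou and Kley (2023), with its scaling corrected, without appealing to any earlier result on normal approximation. Two steps are shared with their proof, and the terms of the bound reflect both. One is the passage to the $m$-dependent sequence by the triangle inequality. The other is the rearrangement (4.5), which is the usual one for local dependence in Stein's method, here applied only to the functions $(w-x)_+$.

The main simplification lies in the step that their proof takes from the literature. The solution of the Stein equation, the integral representation of its second derivative and the Gaussian tail estimates are all replaced by the subtraction (4.4) and the substitution rule (4.2), an elementary case of the indicatrix formula of Banach (1925). The only Gaussian computations left are (4.1) and $\mathbb E|G|=\sqrt{2/\pi}$. Two smaller inputs also disappear. The comparison of two normal laws, which they quote from Nourdin and Peccati (2012), and their general lemma on products each reduce to one routine line.

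Finally, the correction multiplies the last term of the original bound by $\tilde\Sigma_{ab}(k)^{1/2}$. Numerical evaluations of that term have to be adjusted accordingly. Rates of convergence are unaffected whenever $\tilde\Sigma_{ab}(k)$ has a finite positive limit.
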